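# Static-to-contextual regret conversion up to smoothness two, and minimax rates beyond it

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual bandits with actions in a convex body of $\mathbb R^d$, adversarial contexts in $[0,1]^p$, and a loss that is $\gamma$-Hölder in the context. For $\gamma\le1$, Akhavan, Lounici, Pontil and Tsybakov showed how to convert a static regret bound into a contextual one. We prove a conversion theorem of the same form for all $\gamma\le2$. It applies to any class of bounded Lipschitz functions of the action and assumes no regularity of the optimal action. For convex bandits over $T$ rounds, it gives the minimax rate $T^{(p+\gamma)/(p+2\gamma)}$ up to logarithmic factors, with polynomial dependence on $d$ and $p$.

We then show that the theorem cannot hold for any $\gamma>2$. In that range, the minimax rate for strongly convex and smooth losses is $T^{(D+1)/(D+2)}$ up to logarithmic factors, where $D=\min(p,d)/2+(p-d)_+/\gamma$. General convex losses have the same rate if $p\le d$ or $d=1$, and can be strictly harder otherwise.

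## 1 Introduction

In a continuum bandit problem, a learner repeatedly picks a point $z_t$ in a convex body $\Theta\subset\mathbb R^d$, pays $g_t(z_t)$, and sees only a noisy version of this value. Its performance over $n$ rounds is usually measured by the static regret
$$
\mathbf E\Big[\sum_{t=1}^n g_t(z_t)-\min_{x\in\Theta}\sum_{t=1}^n g_t(x)\Big].
$$
When every round comes with side information, the learner can aim to compete with the best action of each round. We use the model of Akhavan et al. (2024), with losses scaled to $[-1,1]$.

**Contextual continuum bandits.** An unknown function $f:\Theta\times[0,1]^p\to[-1,1]$ is fixed. In round $t=1,\dots,T$:

- An adversary, who may use the whole past, reveals a context $c_t\in[0,1]^p$.
- The learner draws $z_t\in\Theta$ and receives $y_t=f(z_t,c_t)+\xi_t$. Given the past, $c_t$ and $z_t$, the noise satisfies $\mathbf E e^{\lambda\xi_t}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda\in\mathbb R$.

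We assume that $V(c)=\min_{x\in\Theta}f(x,c)$ is attained, and we fix a minimizer $x_c$ for each $c$. The **contextual regret** is
$$
R_T=\mathbf E\sum_{t=1}^T\big(f(z_t,c_t)-V(c_t)\big).
$$
Throughout, $\|\cdot\|$ is the Euclidean norm and $B^d$ is its unit ball. The notation $\tilde O$ hides powers of $\log T$ and factors independent of $T$.

**Assumption 1.** Let $\gamma>0$, $L\ge1$ and $\ell=\lceil\gamma\rceil-1$. We write $f\in\mathcal F_\gamma(L)$ if, for each $x\in\Theta$, the function $f(x,\cdot)$ has continuous partial derivatives of orders $1,\dots,\ell$ bounded by $L$, and its Taylor polynomial $\mathsf T_{x,b}$ of degree $\ell$ at $b$ satisfies
$$
|f(x,c)-\mathsf T_{x,b}(c)|\le L\|c-b\|^\gamma\qquad\text{for all }b,c\in[0,1]^p .
$$

For $\gamma\le1$ this is the assumption of Akhavan et al. (2024). They split the context space into $K^p$ cubes and run a copy of an input algorithm in each cube. Their main theorem turns a concave static regret bound $F$ into
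$$
R_T\le K^pF(T/K^p)+2LT(\sqrt p/K)^\gamma,\qquad 0<\gamma\le1. \tag{1}
$$

That construction cannot benefit from more smoothness. Let $b$ be the center of a cube, and take $\Theta=[-1,1]$ and $f(x,c)=x(c_1-b_1)$. Let the contexts be $b\pm e_1/(4K)$ with independent fair signs. A learner who uses only the cube containing $c_t$ has regret exactly $T/(4K)$, although $f$ is affine in the context.

Our starting point is that a suitable partition into $K^p$ sets does have bias of order $K^{-\gamma}$ for every $\gamma\le2$. This partition depends on the unknown $f$. We show that it can be learned from bandit feedback at almost no extra cost.

To state the minimax rates, define
$$
D=\begin{cases}p/\gamma&\text{if }\gamma\le2,\\ p/2&\text{if }\gamma>2,\ p\le d,\\ d/2+(p-d)/\gamma&\text{if }\gamma>2,\ p>d.\end{cases} \tag{2}
$$
Our contributions are the following.

**(i)** In Section 3, we extend (1) to all $\gamma\le2$, up to logarithmic factors and a factor $\sqrt{d+p}$ (Theorem 1).

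**(ii)** We apply the theorem to Lipschitz and convex bandits. For convex bandits the regret is $\tilde O(T^{(D+1)/(D+2)})$ whenever $\gamma\le2$, or $p\le d$, or $d=1$. At $\gamma=2$ this lowers the exponent $(p+1)/(p+2)$ given by (1) to $(p+2)/(p+4)$.

**(iii)** In Section 4, we obtain regret $\tilde O(T^{(D+1)/(D+2)})$ for strongly convex and smooth losses, for all $\gamma$, $p$ and $d$.

**(iv)** In Section 5, we prove a matching lower bound. It shows that the range $\gamma\le2$ in (i) is the largest possible. We also show that convex losses can be strictly harder outside the cases listed in (ii).

## 2 Related work

With finitely many arms, nonparametric contextual bandits were studied by Rigollet and Zeevi (2010) for $\gamma\le1$ and by Hu et al. (2022) for higher smoothness. For a continuum of actions, methods that partition the context space appear in Hazan and Megiddo (2007), Slivkins (2014) and Li et al. (2019). The closest work is Akhavan et al. (2024), which proves (1) and finds the minimax rates for convex and strongly convex losses when $\gamma\le1$. The static bound of Bakhtiari et al. (2026) improves the dependence on $d$ that (1) yields for convex losses, but leaves the exponent of $T$ unchanged.

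Chen and Gallego (2021) obtain the rate $T^{(p+2)/(p+4)}$ for a scalar action, assuming quadratic behavior around a unique optimum. Eldowa and Gaillard (2026) compete with Hölder policies using two queries per round. In Theorem 1 the optimal action may be non-unique and discontinuous. Foster et al. (2021) reduce structured contextual bandits, including convex ones, to online regression. This requires estimating $f$ as a function of all $d+p$ variables, whereas our exponent for convex losses does not involve $d$ when $\gamma\le2$.

Akhtar et al. (2026) study Lipschitz bandits whose gaps vary smoothly in time, and their upper bound also stops improving at order two. They assume that the analogue of $f-V$ is smooth, which excludes the example in Section 1. They leave open whether the minimax rate itself stops improving in their model.

Our proofs draw on several known ideas. The design step of our algorithm is a form of exploration by optimization (Lattimore and György, 2021). Its analysis follows the connection between static regret, the decision-estimation coefficient and exploration by optimization developed by Foster et al. (2022, 2023). The mixing of exploration distributions across scales is as in Lattimore (2020). The weight update is related to Winnow (Littlestone, 1988), to specialist experts (Freund et al., 1997), and to the hypotheses with promised rewards of Oesterheld et al. (2023).

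On the approximation side, a semiconcave function of $p$ variables is known to be within $\varepsilon$ of a minimum of $O(\varepsilon^{-p/2})$ quadratics. This goes back to Dudley (1974) and is used in max-plus methods (Gaubert et al., 2011). We prove the version that we need through the parametrization of Minty (1962).

## 3 A general conversion theorem

We scale $\Theta$ so that $\Theta\subseteq B^d$. Let $\mathcal F'$ be any class of $G$-Lipschitz functions from $\Theta$ to $[-1,1]$, with $G\ge1$. The constant $G$ will enter the bounds only through its logarithm. Let $\mathcal G$ be the convex hull of $\mathcal F'$, and let $\mathcal F=\{f: f(\cdot,c)\in\mathcal F'\text{ for all }c\}$.

The input algorithm has to tolerate only one kind of noise. A *binary observation* of $g$ at $z$ is a random variable with values in $\{-2,2\}$ and mean $g(z)$.

**Assumption 2.** The function $F:(0,\infty)\to(0,\infty)$ satisfies $F(1)\ge1$, the ratio $F(s)/s$ is non-increasing, and $F(s)/\sqrt s$ is non-decreasing. For each $n\le T$ there is a randomized procedure that, with binary observations, satisfies
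$$
\mathbf E\sum_{t=1}^n\big(g(z_t)-\min_\Theta g\big)\le F(n)\qquad\text{for every }g\in\mathcal G. \tag{3}
$$

The main example is $F(s)=As^\tau$ with $\tau\in[1/2,1)$, where $A\ge1$ may depend on $d$ and $\log T$.

Condition (3) holds if the procedure has static regret at most $F(n)$ on every fixed sequence from $\mathcal F'$, with binary observations. To see this, write $g$ as a finite mixture of elements of $\mathcal F'$ and draw $g_1,\dots,g_n$ independently from the mixture. The procedure then receives binary observations of $g$. Moreover, $\mathbf Eg_t(z_t)=\mathbf Eg(z_t)$ and $\mathbf E\min_x\sum_tg_t(x)\le n\min g$.

We replace the partition into cubes by the following notion. Set $U_{x,b}(c)=\mathsf T_{x,b}(c)+L\|c-b\|^\gamma$, so that
$$
f(x,c)\le U_{x,b}(c)\le f(x,c)+2L\|c-b\|^\gamma. \tag{4}
$$

**Definition 1.** An *$\varepsilon$-menu* of size $m$ for $f$ is a family $(x_i,b_i)_{i=1}^m$ such that $\min_iU_{x_i,b_i}(c)\le V(c)+\varepsilon$ for all $c\in[0,1]^p$.

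The algorithm keeps one weight for each possible entry of a menu. Let $X\subset\Theta$ be a smallest $1/(20GT)$-net of $\Theta$. Let $\mathcal U$ be a smallest $1/T$-net, in the supremum norm, of the functions
$$
c\mapsto\sum_{|k|\le\ell}a_k\frac{(c-b)^k}{k!}+L\|c-b\|^\gamma,\qquad |a_k|\le L,\ b\in[0,1]^p. \tag{5}
$$
The *candidates* $(x_j,U_j)$, $j=1,\dots,N$, are the pairs $(x,\max(U+2/T,-1))$ with $x\in X$ and $U\in\mathcal U$. We add a candidate $0$ with an arbitrary $x_0\in X$ and $U_0\equiv1$. Candidate $j$ claims that $f(x_j,c)\le U_j(c)$ for all $c$. We call it *valid* if this claim is true.

For a parameter $n=2^J\le T$, set
$$
r=F(n)/n,\qquad \Gamma=32(J+1)F(n),\qquad \eta=\frac1{180(1+\sigma^2)\Gamma}.
$$
For a distribution $P$ on $X$, write $P[g]=\sum_zP(z)g(z)$.

**Definition 2.** Let $q$ be a distribution on $X$. A *design* for $q$ consists of a distribution $P$ on $X$ and functions $u:X^2\to\mathbb R$ and $v:X\to\mathbb R$ such that:

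- **(D1)** $|u|\le4\Gamma$, $|v|\le10\Gamma$, and $\sum_xq(x)u(x,z)=0$ for all $z\in X$.
- **(D2)** $\displaystyle\sum_xq(x)\Big(v(x)+\frac{v(x)^2+P[u(x,\cdot)^2]}{30\Gamma}\Big)\le0$.
- **(D3)** $P[g]-g(x)\le8r+v(x)+P[u(x,\cdot)g]$ for all $x\in X$ and $g\in\mathcal F'$.

Lemma 2 shows that designs exist under Assumption 2. This is the only use of the input algorithm, which is never run on the actual observations.

> **Algorithm 1**
>
> **Initialization:** $w_1(j)=1/N$ for $j\ge1$, and $w_t(0)=1$ for all $t$.
>
> **For** $t=1,\dots,T$:
>
> 1. Observe $c_t$. Let $\theta_t$ be the smallest $\theta$ such that $\sum_{j\ge0:\,U_j(c_t)\le\theta}w_t(j)\ge1$.
> 2. Set $a_t(j)=1$ if $U_j(c_t)<\theta_t$, and $a_t(j)=0$ if $U_j(c_t)>\theta_t$. Give the remaining $a_t(j)$ the common value in $(0,1]$ for which $\sum_{j\ge0}a_t(j)w_t(j)=1$.
> 3. Set $q_t(x)=\sum_{j\ge0:\,x_j=x}a_t(j)w_t(j)$, and find a design $(P_t,u_t,v_t)$ for $q_t$.
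> 4. Draw $z_t\sim P_t$ and observe $y_t$.
> 5. Compute the scores $S_t(x)=\theta_t+8r+v_t(x)+(u_t(x,z_t)-1)y_t$.
> 6. Set $w_{t+1}(j)=w_t(j)\exp\big(\eta a_t(j)S_t(x_j)\big)$ for $j\ge1$.

In each round, the algorithm uses the unit of weight that claims the lowest losses. The expected logarithm of the weight of a valid candidate never decreases. When the algorithm incurs large regret, either the total weight falls or an entry of the menu gains weight.

**Theorem 1.** *Let Assumption 2 hold and let $f\in\mathcal F\cap\mathcal F_\gamma(L)$. For an integer $m\ge1$, set $H=m(1+\log N)$, and run Algorithm 1 with the largest power of two $n\le\max(1,T/H)$. Set*
$$
\Lambda=C_\gamma(1+\sigma^2)\sqrt{d+p^{\max(1,\ell)}}\,\log^{3/2}(2pGLT),
$$
*where $C_\gamma$ is a sufficiently large constant depending only on $\gamma$.*

*(i) For any $\gamma>0$, if $f$ has an $\varepsilon$-menu of size at most $m$, then*
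$$
R_T\le\Lambda\, mF(T/m)+T\varepsilon. \tag{6}
$$

*(ii) If $0<\gamma\le2$ and $m=K^p$ for a positive integer $K$, then*
$$
\sup_{f\in\mathcal F\cap\mathcal F_\gamma(L)}R_T\le\Lambda K^pF(T/K^p)+11LT(\sqrt p/K)^\gamma. \tag{7}
$$

For $F(s)=As^\tau$ with $A=\tilde O(1)$, the choice $K\asymp T^{(1-\tau)/(p(1-\tau)+\gamma)}$ gives
$$
R_T=\tilde O\Big(T^{1-\frac{\gamma(1-\tau)}{p(1-\tau)+\gamma}}\Big),\qquad 0<\gamma\le2. \tag{8}
$$
For every $\gamma\in(1,2]$, this is polynomially smaller than the bound obtained from (1) with $\gamma=1$.

For $\gamma\le1$, the algorithm of Akhavan et al. (2024) remains preferable. It avoids the factor $\Lambda$, accepts inputs that need noise-free feedback, and is as fast as its input. Algorithm 1 stores $N$ weights and solves a convex feasibility problem with $O(|X|^2)$ variables in each round. These sizes are polynomial in $T$ but exponential in the dimensions.

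**(a) Lipschitz bandits.** For the class of all $G$-Lipschitz functions, Assumption 2 holds with $\tau=(d+1)/(d+2)$ (Kleinberg et al., 2008). Hence (8) gives regret $\tilde O(T^{1-\gamma/(p+(d+2)\gamma)})$ for all $\gamma\le2$.

**(b) Convex bandits.** For scalar actions, we will also use the following bound on the size of menus.

**Proposition 1.** *Let $d=1$, $\gamma>2$ and $\varepsilon\in(0,1]$. If $f\in\mathcal F_\gamma(L)$ is convex and continuous in the action, then it has a $C\varepsilon$-menu of size at most $C\varepsilon^{-D}\log(2/\varepsilon)$, where $C$ depends only on $p,\gamma,L$.*

**Corollary 1.** *Consider all $f\in\mathcal F_\gamma(L)$ that are convex in the action, and let $T\ge2$. If $\gamma\le2$, there is a procedure with*
$$
R_T\le C\big(d^{3/2}\sqrt{d+p}+Lp^{\gamma/2}\big)T^{\frac{p+\gamma}{p+2\gamma}},
$$
*where $C$ depends on $\sigma$ and $\gamma$, and polynomially on $\log(dpLT)$. If $\gamma>2$, there is a procedure with $R_T=\tilde O(T^{(p+2)/(p+4)})$. If in addition $d=1$, there is one with $R_T=\tilde O(T^{(D+1)/(D+2)})$.*

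*Proof.* By John's theorem, an affine change of coordinates gives $d^{-1}B^d\subseteq\Theta\subseteq B^d$. Restrict the actions to $(1-1/T)\Theta$. By convexity, this raises $V$ by at most $2/T$. Every remaining point is the center of a ball of radius $1/(dT)$ inside $\Theta$, so the restricted losses are $2dT$-Lipschitz. Let $\mathcal F'$ consist of all convex $2dT$-Lipschitz functions from the smaller body to $[-1,1]$. Then $\mathcal G=\mathcal F'$.

We use Theorem 2 of Fokkema et al. (2024). It concerns a fixed convex loss with values in $[0,1]$ on a convex body, and conditionally centered noise with $\mathbf Ee^{\xi^2}\le2$. It provides a procedure whose regret is at most $d^{3/2}\sqrt n\,\mathrm{polylog}(n,d,1/\delta)$ with probability at least $1-\delta$. Take $\delta=1/T$, and give this procedure $(y+2)/4$ for each binary observation $y$. The noise is then bounded by $3/4$. Hence Assumption 2 holds with $F(s)=A\sqrt s$ and $A=d^{3/2}\mathrm{polylog}(T,d)$.

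The first claim follows from (7) with $K=\lfloor T^{1/(p+2\gamma)}\rfloor$. The second follows because $\mathcal F_\gamma(L)\subseteq\mathcal F_2(pL)$ for $\gamma>2$. The third follows from (6) and Proposition 1 with $\varepsilon=T^{-1/(D+2)}$. ∎

## 4 Strongly convex and smooth functions

Curvature in the action allows smaller menus when $\gamma>2$ and $p>d$.

**Assumption 3.** For $0<\alpha\le\beta$, we write $f\in\mathcal F_{\alpha,\beta}$ if every $f(\cdot,c)$ is differentiable and $\alpha$-strongly convex on $\Theta$, with a $\beta$-Lipschitz gradient.

The minimizers may lie on the boundary of $\Theta$, and no mixed derivative of $f$ is assumed to exist.

**Theorem 2.** *Let $\gamma>2$ and $\varepsilon\in(0,1]$. Every $f\in\mathcal F_{\alpha,\beta}\cap\mathcal F_\gamma(L)$ has a $C\varepsilon$-menu of size at most $C\varepsilon^{-D}$, where $C$ depends only on $\Theta,p,\gamma,L,\alpha,\beta$.*

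Informally, the minimizer responds to at most $d$ directions of the context. These directions must be resolved at scale $\varepsilon^{1/2}$. In the other $p-d$ directions, the scale $\varepsilon^{1/\gamma}$ suffices.

**Corollary 2.** *For every $\gamma>0$, Algorithm 1 can be tuned so that*
$$
\sup_{f\in\mathcal F_{\alpha,\beta}\cap\mathcal F_\gamma(L)}R_T=\tilde O\big(T^{\frac{D+1}{D+2}}\big).
$$

*Proof.* If $\Theta\subseteq B^d$ contains a ball of radius $\rho$, the gradient at the center of that ball has norm at most $2/\rho$. The losses are therefore $(2/\rho+2\beta)$-Lipschitz. Take $F(s)=A\sqrt s$ as in Corollary 1. For $\gamma\le2$, apply (8). For $\gamma>2$, apply (6) and Theorem 2 with $\varepsilon=T^{-1/(D+2)}$. ∎

## 5 Lower bound

In this section the noises are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, and $C$ denotes constants independent of $T$.

**Theorem 3.** *Let $\Theta=B^d$, $\gamma>0$, $L\ge1$, $0<\alpha\le1/2$ and $\beta\ge3\alpha$. For each $T$, there is a distribution of i.i.d. contexts under which every randomized procedure satisfies*
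$$
\sup_{f\in\mathcal F_{\alpha,\beta}\cap\mathcal F_\gamma(L)}R_T\ge C^{-1}T^{\frac{D+1}{D+2}}.
$$

For $\gamma\le1$, this rate is due to Akhavan et al. (2024). The theorem shows that Corollary 2 is optimal in $T$ up to logarithmic factors. The same holds for Corollary 1 if $\gamma\le2$, or $p\le d$, or $d=1$.

For $\gamma>2$ we have $D>p/\gamma$, whatever $p$ and $d$ are. Hence no meta-algorithm can satisfy (7) for all classes $\mathcal F'$ at any $\gamma>2$.

When $\gamma>2$ and $p\le d$, the hard instances have the form $g(x)-\langle x,Mc\rangle$ with a known matrix $M$. The context moves the minimizer, so the learner has to estimate $g$ on a $p$-dimensional set. For a scalar action, this mechanism is familiar from contextual pricing (see, for example, Gong et al., 2024).

The restrictions on $\gamma$, $p$ and $d$ for general convex losses cannot all be removed.

**Proposition 2.** *Let $d\ge2$, $p=2(d-1)$, $\gamma>2$, $L\ge1$ and $D'=5(d-1)/8$. There is a convex body $\Theta\subset\mathbb R^d$ on which every randomized procedure has $R_T\ge C^{-1}T^{(D'+1)/(D'+2)}$, for some i.i.d. contexts and some $f\in\mathcal F_\gamma(L)$ that is convex in the action.*

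We have $D'>D$ when $d\ge6$ and $\gamma>8(d-2)/(d-5)$. Convex losses are then polynomially harder than strongly convex and smooth ones, although the two rates agree for $\gamma\le2$. We do not determine the exact rate for general convex losses when $\gamma>2$ and $p>d\ge2$.

## Appendix

Appendix A proves the conversion theorem, Appendix B constructs menus for $\gamma>2$, and Appendix C proves the lower bounds. Each begins with its auxiliary lemmas.

## A Proof of Theorem 1

Assumption 2 implies that $F$ is non-decreasing and that $F(s)\ge\sqrt s$ for $s\ge1$. In particular, $\Gamma\ge32$ and $1/\Gamma\le r$. Every function in $\mathcal G$ is $G$-Lipschitz with values in $[-1,1]$. Minima of such functions are taken over $\Theta$.

**Lemma 1.** *For every $\bar g\in\mathcal G$, there is a distribution $P$ on $X$ such that*
$$
P[\bar g]-\min g\le8r+\Gamma P[(g-\bar g)^2]\qquad\text{for all }g\in\mathcal G.
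$$

*Proof.* For $0\le i\le J$, set $n_i=2^i$ and $r_i=F(n_i)/n_i$. Fix $i$, and let $\mathbf P_g$ be the law of the input procedure with horizon $n_i$ under binary observations of $g$. To define a distribution $P_i$ on $X$, run this procedure on $\bar g$, pick one of its rounds uniformly, and move the action of that round to a nearest point of $X$. By (3),
$$
P_i[\bar g]-\min\bar g\le r_i+\frac1{20T}\le2r_i. \tag{9}
$$

Fix $g\in\mathcal G$, and set $\delta=\bar g-g$ and $\Delta=\min\bar g-\min g$. We claim that
$$
\Delta\ge4r_i\quad\Longrightarrow\quad P_i[\delta^2]\ge\frac1{4n_i}. \tag{10}
$$
Let $Z=n_i^{-1}\sum_t\delta(z_t)^2$, and let $E$ be the event $\{n_i^{-1}\sum_tg(z_t)\le\min g+2r_i\}$. Markov's inequality and (3) give $\mathbf P_g(E)\ge1/2$. On $E$ we have $n_i^{-1}\sum_t\delta(z_t)\ge\Delta-2r_i\ge2r_i$, and hence $Z\ge4r_i^2\ge4/n_i$.

If $\mathbf P_{\bar g}(E)\ge1/4$, it follows that $\mathbf E_{\bar g}Z\ge1/n_i$. Otherwise, Pinsker's inequality gives $\mathrm{KL}(\mathbf P_{\bar g},\mathbf P_g)\ge1/8$. The divergence between binary observations with means $a,b\in[-1,1]$ is at most their $\chi^2$-divergence, which is $(a-b)^2/(4-b^2)\le(a-b)^2/3$. The chain rule then gives $\mathbf E_{\bar g}Z\ge3/(8n_i)$.

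Moving an action to $X$ changes $\delta$ by at most $1/(10T)$. In both cases, therefore,
$$
P_i[\delta^2]^{1/2}\ge\sqrt{\frac3{8n_i}}-\frac1{10T}\ge\frac1{2\sqrt{n_i}},
$$
which proves (10).

Let $P=\sum_{i=0}^J\lambda_iP_i$, where $\lambda_i=r/((J+1)r_i)$ for $i<J$ and $\lambda_J$ is the remaining mass. Since $r_i\ge r=r_J$, we have $\lambda_i\ge r/((J+1)r_i)$ for all $i\le J$. By (9), $P[\bar g]-\min\bar g\le4r$. This proves the lemma when $\Delta\le4r$.

If $\Delta>4r$, take the smallest $i$ with $4r_i\le\Delta$. Since $\Delta\le2<4r_0$, we have $i\ge1$, and so $\Delta<4r_{i-1}\le8r_i$. By (10) and the monotonicity of $F(s)^2/s$,
$$
\Gamma P[\delta^2]\ge\frac{\Gamma\lambda_i}{4n_i}\ge\frac{8F(n)^2/n}{F(n_i)}\ge8r_i\ge\Delta .
$$
Adding this to $P[\bar g]-\min\bar g\le4r$ completes the proof. ∎

**Lemma 2.** *Every distribution $q$ on $X$ has a design, which can be chosen as a Borel function of $q$.*

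*Proof.* We use the variables $(P,\tilde u,v)$, where $\tilde u(x,z)=P(z)u(x,z)$, and set $u(\cdot,z)=0$ when $P(z)=0$. The function $\tilde u^2/P$ is convex and continuous on $\{|\tilde u|\le4\Gamma P\}$. Thus (D1) and (D2) define a compact convex set $\mathcal S$. Let $\mathrm{viol}(x,g)$ be the left side of (D3) minus its right side. It is affine in $(P,\tilde u,v)$ for fixed $g$, and affine in $g$ for fixed $(P,\tilde u,v)$.

By compactness, it suffices to satisfy any finite list $(x_i,g_i)$ of the constraints (D3). By the minimax theorem, it then suffices to find, for each probability vector $(\nu_i)$, a point of $\mathcal S$ with $\sum_i\nu_i\,\mathrm{viol}(x_i,g_i)\le0$. Let $g_x\in\mathcal G$ be the $\nu$-average of the $g_i$ with $x_i=x$, chosen arbitrarily if their total weight is zero. By affinity in $g$, it is enough to achieve $\mathrm{viol}(x,g_x)\le0$ for every $x$.

Set $\bar g=\sum_xq(x)g_x$ and $\delta_x=g_x-\bar g$. Take $P$ from Lemma 1 for this $\bar g$, let $s_x=P[\delta_x^2]^{1/2}\le2$, and define
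$$
u(x,z)=2\Gamma\delta_x(z),\qquad v(x)=P[\delta_x]-\Gamma s_x^2-2\Gamma P[\delta_x\bar g].
$$
Then $|v(x)|\le(1+4\Gamma)s_x\le5\Gamma s_x$. Since $\sum_xq(x)\delta_x=0$, condition (D1) holds, and $\sum_xq(x)v(x)=-\Gamma\sum_xq(x)s_x^2$. We also have $v(x)^2+P[u(x,\cdot)^2]\le29\Gamma^2s_x^2$, which gives (D2). Finally, by Lemma 1,
$$
\mathrm{viol}(x,g_x)=P[\bar g]-g_x(x)-8r-\Gamma s_x^2\le0.
$$

In the variables $(P,\tilde u,v)$, the sets of designs are nonempty, lie in a fixed compact set, and have a closed graph in $q$. Hence they admit a Borel selection. ∎

**Lemma 3.** *Let $r\le1/8$, $\theta\in[-1,1]$ and $g\in\mathcal F'$, and let $(P,u,v)$ be a design for $q$. Let $z\sim P$ and $y=g(z)+\xi$, where $\xi$ is $\sigma$-sub-Gaussian given $z$. Then $S(x)=\theta+8r+v(x)+(u(x,z)-1)y$ satisfies*
$$
\mathbf ES(x)\ge\theta-g(x),\qquad\sum_xq(x)\big(\mathbf Ee^{\eta S(x)}-1\big)\le\eta\big(\theta-P[g]+9r\big).
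$$

*Proof.* The first inequality is (D3). For the second, fix $x$ and $z$, and abbreviate $u=u(x,z)$ and $v=v(x)$. Set
$$
A=\theta+8r+v+(u-1)g(z),\qquad B=3+|v|+|u|\le15\Gamma.
$$
Then $|A|\le B$ and $\eta(1+\sigma^2)B\le1/12$. The noise condition gives $\mathbf E[e^{\eta S(x)}\mid z]\le e^{w}$ with $w=\eta A+\eta^2\sigma^2B^2/2$. Here $|w|\le\frac{25}{24}\eta B\le1$. Using $e^w\le1+w+w^2$ and $B^2\le3(9+v^2+u^2)$, we get
$$
e^w-1\le\eta A+2(1+\sigma^2)\eta^2B^2\le\eta\Big(A+\frac{9+v^2+u^2}{30\Gamma}\Big).
$$
Average over $x\sim q$ and $z\sim P$, and apply (D1), (D2) and $1/\Gamma\le r$. ∎

**Lemma 4.** *We have $\log N\le C_\gamma(d+p^{\max(1,\ell)})\log(2pGLT)$. If $f\in\mathcal F\cap\mathcal F_\gamma(L)$ has an $\varepsilon$-menu of size at most $m$, there is a set $\mathcal M\subseteq\{1,\dots,N\}$ of at most $m$ valid candidates with $\min_{j\in\mathcal M}U_j\le V+\varepsilon+3/T$.*

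*Proof.* The volume bound gives $|X|\le(1+40GT)^d$. The functions (5) have $\binom{p+\ell}{\ell}+p\le C_\gamma p^{\max(1,\ell)}$ parameters, all in $[-L,L]$. Moving each parameter by at most $\tau\le1$ changes the function by at most $C_\gamma Lp^\gamma\tau^{\min(1,\gamma)}$. A grid in the parameters gives the bound on $\log N$.

For a menu entry $(x,b)$, choose $x'\in X$ nearest to $x$ and $U\in\mathcal U$ within $1/T$ of $U_{x,b}$. By (4),
$$
-1\le f(x',\cdot)\le U_{x,b}+1/T\le U+2/T\le U_{x,b}+3/T.
$$
The candidates $(x',U+2/T)$ form the required set. ∎

**Lemma 5.** *Let $1<\gamma\le2$, $f\in\mathcal F_\gamma(L)$ and $\delta=3\sqrt p/(2K)\le1$. There is a partition of $[0,1]^p$ into at most $K^p$ sets such that any $b,c$ in the same set satisfy*
$$
\|c-b\|\le3\delta,\qquad U_{x_b,b}(c)-V(c)\le\tfrac92L\delta^\gamma.
$$

*Proof.* Let $\mu_c$ be the gradient of $f(x_c,\cdot)$ at $c$. Set $\lambda=4L\delta^{\gamma-2}\ge4L$ and $M(c)=c-\mu_c/\lambda$. Then $M$ takes values in $[-1/4,5/4]^p$. Split this cube into $K^p$ cubes of diameter $\delta$, and take their preimages under $M$.

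Let $b,c$ lie in the same preimage, and set $s=\|c-b\|$. By (4),
$$
\mathcal E(b,c):=U_{x_b,b}(c)-V(c)=V(b)-V(c)+\langle\mu_b,c-b\rangle+Ls^\gamma\ge0.
$$
We have $\mu_b-\mu_c=\lambda\big(M(c)-M(b)-(c-b)\big)$. Since $1<\gamma\le2$, we also have $s^\gamma\le\delta^{\gamma-2}(\delta s+s^2)$. Therefore
$$
\begin{aligned}
0\le\mathcal E(b,c)+\mathcal E(c,b)&=\langle\mu_b-\mu_c,c-b\rangle+2Ls^\gamma\\
&\le\lambda(\delta s-s^2)+\tfrac\lambda2(\delta s+s^2)=\tfrac\lambda2s(3\delta-s).
\end{aligned}
$$
It follows that $s\le3\delta$ and $\mathcal E(b,c)\le\frac98\lambda\delta^2=\frac92L\delta^\gamma$. ∎

*Proof of Theorem 1.* **(i)** Suppose first that $H\le T$ and $r\le1/8$. Take $\mathcal M$ from Lemma 4 and define
$$
\Psi_t=\sum_{j=1}^Nw_t(j)-\sum_{j\in\mathcal M}\log w_t(j).
$$
This variable is integrable because the noise is sub-Gaussian. We have $\Psi_1\le H$, and $\Psi_t\ge0$ because $w\ge\log w$.

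Let $\mathbf E_t$ be the expectation given the past and $c_t$, and let $g_t=f(\cdot,c_t)$. Candidate $0$ and the bound $U_j\ge-1$ ensure that $\theta_t\in[-1,1]$. For every valid $j$, including $j=0$, Lemma 3 gives
$$
a_t(j)\mathbf E_tS_t(x_j)\ge a_t(j)\big(\theta_t-U_j(c_t)\big)=\big(\theta_t-U_j(c_t)\big)_+. \tag{11}
$$
Sum (11) over $\mathcal M$, and keep only the term with the smallest $U_j(c_t)$. This yields
$$
\mathbf E_t\sum_{j\in\mathcal M}\log\frac{w_{t+1}(j)}{w_t(j)}\ge\eta\big(\theta_t-V(c_t)-\varepsilon-3/T\big). \tag{12}
$$

Next, $e^{as}-1\le a(e^s-1)$ for $a\in[0,1]$. Moreover, (11) and $e^s-1\ge s$ give $a_t(0)(\mathbf E_te^{\eta S_t(x_0)}-1)\ge0$. Hence, by Lemma 3,
$$
\mathbf E_t\sum_{j=1}^N\big(w_{t+1}(j)-w_t(j)\big)\le\sum_xq_t(x)\big(\mathbf E_te^{\eta S_t(x)}-1\big)\le\eta\big(\theta_t-P_t[g_t]+9r\big). \tag{13}
$$
Subtracting (12) from (13) cancels the threshold:
$$
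\mathbf E_t\Psi_{t+1}-\Psi_t\le\eta\big(V(c_t)-P_t[g_t]+\varepsilon+3/T+9r\big).
$$
Summing over $t$ gives $R_T\le T\varepsilon+3+9Tr+H/\eta$.

Since $n\le T/H<2n$, we have $F(n)\le F(T/H)$ and $Tr\le2HF(T/H)$. Also $HF(T/H)\ge F(T)\ge1$. Thus, for an absolute constant $C$,
$$
R_T\le T\varepsilon+C(1+\sigma^2)\log(2T)\,HF(T/H). \tag{14}
$$

In the remaining cases, (14) follows from $R_T\le2T$. Indeed, if $H>T$, then $HF(T/H)\ge TF(1)\ge T$. If $H\le T$ and $r>1/8$, then $HF(T/H)\ge Tr/2\ge T/16$.

Finally, the monotonicity of $F(s)/\sqrt s$ gives $HF(T/H)\le\sqrt{1+\log N}\,mF(T/m)$. Together with Lemma 4, this proves (6).

**(ii)** If $\gamma\le1$, take the pairs $(x_b,b)$, where $b$ runs over the centers of the $K^p$ equal cubes. The function $V$ is an infimum of $(L,\gamma)$-Hölder functions, so it is $(L,\gamma)$-Hölder. These pairs therefore form a $2L(\sqrt p/K)^\gamma$-menu.

If $1<\gamma\le2$ and $K\ge3\sqrt p/2$, take one pair $(x_b,b)$ from each set of Lemma 5. Since $\frac92(\frac32)^\gamma\le11$, they form an $11L(\sqrt p/K)^\gamma$-menu. In both cases, (7) follows from (6). If $K<3\sqrt p/2$, the second term of (7) already exceeds $2T$. ∎

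## B Proof of Theorem 2 and Proposition 1

In this appendix $\gamma>2$. Constants $C$ may change from line to line, and depend only on the parameters listed in the statement being proved.

**Lemma 6.** *Let $f\in\mathcal F_{\alpha,\beta}\cap\mathcal F_\gamma(L)$. Then $\|\nabla_xf(x,b)-\nabla_xf(x,c)\|\le C\|b-c\|$ for all $x,b,c$, with $C$ as in Theorem 2.*

*Proof.* Fix $x,x'\in\Theta$, and set $e=x'-x$. Define
$$
\psi_0(c)=\langle\nabla_xf(x,c),e\rangle,\qquad\psi_s(c)=\frac{f(x+se,c)-f(x,c)}s\quad(0<s\le1).
$$
Smoothness in $x$ gives $|\psi_s-\psi_0|\le Cs$. Hence $\chi_s=\psi_s-\psi_{s/2}$ is bounded by $Cs$. By Assumption 1, its Taylor remainder at distance $h$ is at most $6Lh^\gamma/s$.

Given $c$, choose a cube of side $h=s^{2/\gamma}$ that contains $c$ and lies in $[0,1]^p$. On this cube, the Taylor polynomial of $\chi_s$ at $c$ is bounded by $C(s+h^\gamma/s)\le Cs$. All norms on polynomials of degree at most $\ell$ are equivalent, so rescaling the cube gives
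$$
\|\nabla\chi_s(c)\|\le Cs/h=Cs^{1-2/\gamma}.
$$
Since $\gamma>2$, these bounds are summable over $s=2^{-i}$. The function $\psi_1$ is also $C$-Lipschitz, and therefore so is $\psi_0=\psi_1-\sum_{i\ge0}\chi_{2^{-i}}$.

Applying this to two points $x',x''\in\Theta$ gives
$$
|\langle\nabla_xf(x,b)-\nabla_xf(x,c),x'-x''\rangle|\le C\|b-c\|.
$$
The lemma follows because $\Theta-\Theta$ contains a ball centered at the origin. ∎

*Proof of Theorem 2.* Set $g_c=\nabla_xf(x_c,c)$ and $W(c)=x_c-g_c$. First-order optimality gives $\langle g_c,x_b-x_c\rangle\ge0$ and $\langle g_b,x_b-x_c\rangle\le0$. In particular,
$$
\langle g_b-g_c,x_b-x_c\rangle\le0. \tag{15}
$$
By strong convexity, (15) and Lemma 6,
$$
\begin{aligned}
\alpha\|x_b-x_c\|^2&\le\langle\nabla_xf(x_b,c)-g_c,x_b-x_c\rangle\\
&\le\langle\nabla_xf(x_b,c)-g_b,x_b-x_c\rangle\le C\|b-c\|\,\|x_b-x_c\|.
\end{aligned}
$$
Thus $c\mapsto x_c$ is $C$-Lipschitz. By smoothness and Lemma 6, so are $c\mapsto g_c$ and $W$.

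Inequality (15) also gives $\|x_b-x_c\|^2+\|g_b-g_c\|^2\le\|W(b)-W(c)\|^2$. Using smoothness and $\langle g_b,x_b-x_c\rangle\le0$, we obtain
$$
f(x_b,c)-V(c)\le\langle g_c-g_b,x_b-x_c\rangle+\tfrac\beta2\|x_b-x_c\|^2\le\big(1+\tfrac\beta2\big)\|W(b)-W(c)\|^2. \tag{16}
$$

Take $h\in[\varepsilon^{1/2},\varepsilon^{1/\gamma}]$, and split $[0,1]^p$ into at most $(2/h)^p$ cubes of side at most $h$. The image of each cube under $W$ lies in a ball of radius $Ch$ in $\mathbb R^d$. Each cube therefore splits into at most $C(h/\sqrt\varepsilon)^d$ sets on which $W$ varies by at most $\sqrt\varepsilon$.

Pick one point $b$ in each nonempty set. By (4) and (16), the pairs $(x_b,b)$ form a $C\varepsilon$-menu of size at most $Ch^{d-p}\varepsilon^{-d/2}$. Choose $h=\varepsilon^{1/2}$ if $p\le d$, and $h=\varepsilon^{1/\gamma}$ otherwise. ∎

*Proof of Proposition 1.* Set $h=\varepsilon^{1/\gamma}$ and $\tau=\varepsilon/h^2\le1$. Since $f\in\mathcal F_2(pL)$, we can apply Lemma 5 with exponent $2$ and $K=\lceil2\sqrt p/h\rceil$. It gives at most $Ch^{-p}$ sets $S$ of diameter at most $3h$, with $f(x_b,c)\le V(c)+Ch^2$ for all $b,c\in S$.

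It suffices to find, for each $S$, a list of at most $C\tau^{-1/2}\log(2/\tau)$ actions that contains a $C\varepsilon$-optimal action for every $c\in S$. Indeed, pairing these actions with any point of $S$ gives a $C\varepsilon$-menu by (4), and $h^{-p}\tau^{-1/2}=\varepsilon^{-D}$.

Consider the smallest closed interval containing $\{x_b:b\in S\}$. If it is a single point, we are done. Otherwise, identify it affinely with $[0,1]$. By convexity, $0\le f(x,c)-V(c)\le Ch^2$ on $[0,1]\times S$.

There are $b_1,\dots,b_s\in S$, with $s\le\binom{p+\ell}{\ell}$, such that every polynomial $Q$ of degree at most $\ell$ satisfies
$$
|Q(c)|\le2\sum_{i=1}^s|Q(b_i)|\qquad\text{for all }c\in S. \tag{17}
$$
This is the barycentric spanner argument of Awerbuch and Kleinberg (2008). Take a basis $Q_1,\dots,Q_s$ of the restrictions of these polynomials to $S$. Choose the points so that $|\det(Q_k(b_i))|$ is at least half its supremum, and apply Cramer's rule.

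The function $\Phi(x)=\sum_i(f(x,b_i)-V(b_i))$ is convex, with values in $[0,Ch^2]$. Cover $[\tau/2,1-\tau/2]$ by at most $C\log(2/\tau)$ intervals of the form $[2^{-k-1},2^{-k}]$, $k\ge1$, or their reflections about $1/2$. On such an interval $I$, the slopes of $\Phi$ are bounded by $Ch^2/|I|$.

Cut $I$ into at most $C\tau^{-1/2}$ pieces of length at most $\sqrt\tau|I|$, inside each of which the slope varies by at most $\sqrt\tau h^2/|I|$. On each piece, the chord of $\Phi$ exceeds $\Phi$ by at most $\tau h^2=\varepsilon$. Our list consists of the endpoints of all the pieces.

Fix $c\in S$, and set $\tilde x=(1-\tau)x_c+\tau/2$. By convexity, $f(\tilde x,c)\le V(c)+C\varepsilon$. Write $\tilde x=\lambda x'+(1-\lambda)x''$, where $x'$ and $x''$ are the endpoints of a piece containing $\tilde x$. The function
$$
\varphi(b)=\lambda f(x',b)+(1-\lambda)f(x'',b)-f(\tilde x,b)
$$
is nonnegative and satisfies $\sum_i\varphi(b_i)\le\varepsilon$. On $S$, it is within $2L(3h)^\gamma\le C\varepsilon$ of a polynomial of degree at most $\ell$. Hence (17) gives $\varphi(c)\le C\varepsilon$. One of $x'$ and $x''$ is therefore $C\varepsilon$-optimal at $c$. ∎

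## C Proof of Theorem 3 and Proposition 2

We use the following form of Assouad's method (see Tsybakov, 2009).

**Lemma 7.** *Let $f_\omega=f_0+\sum_{j=1}^m\omega_j\phi_j$ be convex in the action for every $\omega\in\{-1,1\}^m$. Suppose that the $\phi_j$ have disjoint closed supports and satisfy $|\phi_j|\le\zeta$, where $4T\zeta^2\le m\sigma^2$. Suppose also that the support of each $\phi_j$ contains a point $(x^j,c^j)$ such that $x^j$ minimizes $f_0(\cdot,c^j)$ and*
$$
\min_xf_\omega(x,c^j)\le f_0(x^j,c^j)-\Delta\qquad\text{for all }\omega .
$$
*If the contexts are i.i.d. uniform on $c^1,\dots,c^m$, then every procedure has $R_T\ge T\Delta/2$ for some $\omega$.*

*Proof.* Let $\omega^j$ be $\omega$ with coordinate $j$ reversed. At the context $c^j$, the function $(f_\omega+f_{\omega^j})/2$ is convex and equals $f_0$ near $x^j$. Its minimum is therefore $f_0(x^j,c^j)$. It follows that the gaps $\Delta_{\omega,j}(x)=f_\omega(x,c^j)-\min f_\omega(\cdot,c^j)$ satisfy $\Delta_{\omega,j}+\Delta_{\omega^j,j}\ge2\Delta$ everywhere.

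Let $\mathbf P_\omega$ be the law of the interaction, including the learner's random seeds. Let $z_t^j$ be the action that the learner would take in round $t$, given the actual past, if the context were $c^j$. Since $c_t$ is independent of the past and the seeds, the expected regret of round $t$ is $m^{-1}\sum_j\mathbf E_\omega\Delta_{\omega,j}(z_t^j)$. Integrating against the minimum of the two laws gives
$$
\mathbf E_\omega\Delta_{\omega,j}(z_t^j)+\mathbf E_{\omega^j}\Delta_{\omega^j,j}(z_t^j)\ge2\Delta\big(1-\mathrm{TV}(\mathbf P_\omega,\mathbf P_{\omega^j})\big).
$$
Since the supports are disjoint,
$$
\sum_j\mathrm{KL}(\mathbf P_\omega,\mathbf P_{\omega^j})=\frac2{\sigma^2}\mathbf E_\omega\sum_{t,j}\phi_j(z_t,c_t)^2\le\frac{2T\zeta^2}{\sigma^2}\le\frac m2 .
$$
By the inequalities of Pinsker and Jensen, the total variation averaged over $j$ is at most $1/2$. Averaging over $\omega$ and summing over $t$ proves the lemma. ∎

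Fix a smooth function $\psi:\mathbb R^d\to[-1,1]$, compactly supported in the open unit ball, with $\psi(w)=w_1$ for $\|w\|\le1/2$. Below, $a\in(0,1]$ is a sufficiently small constant independent of $T$, and $C$ depends on neither $a$ nor $T$.

*Proof of Theorem 3.* Set $k=0$ if $\gamma\le2$, and $k=\min(p,d)$ otherwise. Then $D=k/2+(p-k)/\gamma$. Let
$$
\rho^2=T^{-1/(D+2)},\qquad h=\rho^{2/\gamma},\qquad\kappa=\frac1{4\sqrt d}.
$$
Define $\mu(c)=\kappa(c_1,\dots,c_k,0,\dots,0)\in\mathbb R^d$ and
$$
f_0(x,c)=\alpha\|x\|^2-2\alpha\langle x,\mu(c)\rangle.
$$

Let $c^1,\dots,c^m$ be the points of the grid in $[0,1]^p$ through the origin with spacing $2\rho/\kappa$ in the first $k$ coordinates and $2h$ in the others. Then
$$
m\ge(\kappa/2\rho)^k(2h)^{k-p}\ge C^{-1}\rho^{-2D}=C^{-1}T\rho^4.
$$
The minimizer of $f_0(\cdot,c^j)$ is $x^j=\mu(c^j)$, and $\|x^j\|\le1/4$.

Let $\chi:\mathbb R^{p-k}\to[0,1]$ be smooth and compactly supported in the open unit ball, with $\chi(0)=1$. If $k=p$, set $\chi\equiv1$. Writing $\hat c$ for the last $p-k$ coordinates of $c$, define
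$$
\phi_j(x,c)=a\rho^2\,\psi\Big(\frac{x-x^j}\rho\Big)\chi\Big(\frac{\hat c-\hat c^j}h\Big).
$$
The spacing of the grid makes the supports disjoint.

We check that every $f_\omega$ belongs to the class when $a$ is small. We have $|f_\omega|\le3/4+a\le1$. The Hessian in $x$ is within $Ca$ of $2\alpha I$, so its eigenvalues lie in $[\alpha,3\alpha]$. The function $f_0$ does not depend on $c$ if $\gamma\le2$. Otherwise it is affine in $c$, with partial derivatives bounded by $1/4$.

The context derivatives of $\sum_j\omega_j\phi_j$ of order $i\le\ell+1$ are bounded by $Cah^{\gamma-i}$. For $i\le\ell$ this is at most $Ca$. The Taylor remainder at distance $s$ is at most
$$
Ca\min\big(h^{\gamma-\ell-1}s^{\ell+1},\,h^{\gamma-\ell}s^\ell\big)\le Cas^\gamma.
$$
Thus $f_\omega\in\mathcal F_{\alpha,\beta}\cap\mathcal F_\gamma(L)$.

For $a\le\alpha$, the point $x=x^j-\omega_j\frac{a\rho}{2\alpha}e_1$ lies in $B^d$ and satisfies
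$$
f_\omega(x,c^j)=f_0(x^j,c^j)-\frac{a^2\rho^2}{4\alpha}.
$$
For small $a$, Lemma 7 applies with $\zeta=a\rho^2$ and $\Delta=a^2\rho^2/(4\alpha)$. Since $T\rho^2=T^{(D+1)/(D+2)}$, the theorem follows. ∎

*Proof of Proposition 2.* Let $k=d-1$ and $\Theta=\{(x,s)\in\mathbb R^k\times\mathbb R:\|x\|^2\le s\le d\}$. Write contexts as $(c,b)\in[0,1]^k\times[0,1]^k$. Set $\varepsilon=T^{-1/(D'+2)}/8$ and $\lambda=\varepsilon^{-1/4}$, and define
$$
u=s-\|x\|^2+\varepsilon\ge\varepsilon,\qquad y_i=c_i-\sin(\lambda x_i),\qquad f_0=\frac{\varepsilon(\|y\|^2+4\varepsilon)}u+u+2\|x-b\|^2 .
$$

We first bound the curvature of $f_0$ from below. Dots denote derivatives along an arbitrary line in the action space. We have $\ddot u=-2\|\dot x\|^2$, and hence
$$
\Big(\frac{y_i^2}u\Big)^{\cdot\cdot}=\frac2u\Big(\dot y_i-\frac{y_i\dot u}u\Big)^2+\frac{2y_i\ddot y_i}u+\frac{2y_i^2\|\dot x\|^2}{u^2}.
$$
Since $|\ddot y_i|\le\lambda^2\dot x_i^2$ and $\varepsilon\lambda^4=1$, we have $2\varepsilon|y_i\ddot y_i|/u\le(\varepsilon y_i^2/u^2+1)\dot x_i^2$. The sum $u+2\|x-b\|^2$ has second derivative $2\|\dot x\|^2$. Therefore
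$$
\ddot f_0\ge Q:=\sum_{i=1}^k\Big[\frac{2\varepsilon}u\Big(\dot y_i-\frac{y_i\dot u}u\Big)^2+\frac{\varepsilon y_i^2\dot x_i^2}{u^2}\Big]+\frac{8\varepsilon^2\dot u^2}{u^3}\ge0 .
$$

Consider the region where $u\le3\varepsilon$ and $\cos(\lambda x_i)\ge1/2$ for all $i$. There, the definition of $Q$ gives
$$
|\dot y_i-y_i\dot u/u|\le C\sqrt Q,\qquad|y_i\dot x_i|\le C\sqrt{\varepsilon Q},\qquad|\dot u|\le C\sqrt{\varepsilon Q}.
$$
Consequently, $\lambda\dot x_i^2/2\le|\dot y_i\dot x_i|\le C\sqrt Q|\dot x_i|+CQ$. Since $\lambda\ge1$, it follows that in this region
$$
\lambda\|\dot x\|^2+\dot u^2/\varepsilon\le CQ. \tag{18}
$$

The set of $w\in[0,1]$ with $\lambda w\bmod2\pi\in[0,\pi/6]$ has measure at least $1/12$. Its $k$-fold product therefore contains $m\ge C^{-1}\varepsilon^{-D'}\ge C^{-1}T\varepsilon^2$ points $x^j$ that are $2\varepsilon^{5/8}$-separated. Define
$$
\phi_j=a\varepsilon\,\psi\Big(\frac{u-2\varepsilon}\varepsilon,\ \frac{x-x^j}{\varepsilon^{5/8}}\Big).
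$$
The supports are disjoint. They lie in the region above because $\lambda\varepsilon^{5/8}=\varepsilon^{3/8}\le\pi/6$. By (18),
$$
|\ddot\phi_j|\le Ca\big(\dot u^2/\varepsilon+\lambda\|\dot x\|^2+|\ddot u|\big)\le CaQ.
$$
Thus every $f_\omega=f_0+\sum_j\omega_j\phi_j$ is convex in the action when $a$ is small.

Associate with $j$ the context given by $c_i=\sin(\lambda x_i^j)$ and $b=x^j$. At this context, $f_0\ge4\varepsilon^2/u+u\ge4\varepsilon$, with equality at $x=x^j$ and $u=2\varepsilon$. At $x=x^j$ and $u=(2+\tau)\varepsilon$, with $\tau=-\omega_ja/2$, we have
$$
f_\omega=4\varepsilon+\frac{\varepsilon\tau^2}{2+\tau}-\frac{a^2\varepsilon}2\le4\varepsilon-\frac{a^2\varepsilon}4 .
$$

Finally, $f_\omega$ is a quadratic polynomial in the context. Since $\varepsilon/u\le1$, its values and context derivatives are bounded by a constant $C_0\ge1$ that depends only on $d$. Hence $f_\omega/C_0$ takes values in $[-1,1]$ and belongs to $\mathcal F_\gamma(1)$ for every $\gamma>2$. For small $a$, Lemma 7 applies to these functions with $\zeta=a\varepsilon$ and $\Delta=a^2\varepsilon/(4C_0)$. Since $T\varepsilon=T^{(D'+1)/(D'+2)}/8$, the proposition follows. ∎
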